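# Identifying Factorial Hidden Markov Models Beyond Distinguishable Joint States

Claude

*Autonomous unpublished manuscript*

**Abstract.** A single sensor often records the sum of many hidden mechanisms, such as the appliances behind one electricity meter. The standard description is an additive factorial hidden Markov model. The learner sees the sum, but not the number of chains, their transitions, their emissions, or the noise distribution. Known identifiability results require the joint states to be distinguishable or the chains to act in different directions. Both conditions fail when two appliances draw the same power. We prove identifiability with no condition relating one chain to another. Suppose each chain is ergodic, has a full-rank transition matrix, and has at most $S$ states with distinct light-tailed emission distributions. Then every chain splits into *prime* chains, and the law of $4S-4$ consecutive outputs determines these primes and their multiplicities, up to state-independent offsets. This holds for any number of chains, even with scalar outputs and arbitrary unknown i.i.d. noise. We show that there are exactly two ways for a chain not to be prime, and we give a root-$N$ estimator for distinct prime chains with point-mass emissions. We also show that the rank condition cannot be dropped, by constructing two different pairs of indecomposable chains whose sums have the same law.

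## 1 Introduction

Many measurements add up the outputs of independent systems with hidden states. In energy disaggregation, for example, one meter reports the total power drawn by a household, and the goal is to describe each appliance [15]. The usual model is the additive factorial hidden Markov model (HMM) of Ghahramani and Jordan [8], in which several Markov chains evolve independently and only a noisy sum of their outputs is seen. Any method for learning the chains depends on a prior question: does the law of the sum determine them?

One approach is to treat the system as an ordinary HMM. With $K$ chains of $S$ states each, this HMM has $S^K$ states. It is identifiable when its transition matrix is ergodic and full-rank and all its states have distinct emission distributions, and the general guarantee uses $2S^K+1$ consecutive outputs [1]. In a factorial model, however, joint states often coincide. Two lamps of equal power are enough, as are three devices drawing one, two and three units.

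A second approach is source separation. These results assume that different sources act along different directions [4], that the mixing map is injective [10], or that all combinations of source values have distinct sums [2]. None covers a scalar sum with coinciding values. Work on factorial models has instead addressed ambiguity by restricting the model or adding side information [20, 21].

We show that no condition between chains is needed. When a transition matrix is invertible, it can be cancelled from the observable operators of its chain, and the operators generate a matrix group. The joint characteristic function of the chain's outputs is a matrix coefficient of this group. We prove that the matrix coefficients of two indecomposable chains share a component of their zero sets only if the chains agree. The characteristic function of a sum is a product, so each chain can be recognized by its zeros, however many others are present.

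Two ambiguities remain, and both are unavoidable. An offset can be moved between chains, and a chain that is itself a sum of smaller chains can be replaced by them. We characterize the second case exactly.

## 2 Problem Setting

A factorial HMM consists of $K$ independent stationary Markov chains with finite state spaces. Given the states, chain $k$ emits $E^k_t\in\mathbb R^d$ from a distribution that depends on its current state, independently over $k$ and $t$. The learner observes
$$Y_t=E^1_t+\dots+E^K_t+\xi_t .$$
The noise variables $\xi_t$ are i.i.d. and independent of everything else. Their distribution is unknown and unrestricted. The model of [8] has point-mass emissions and Gaussian noise.

We assume that each emission distribution has a finite moment generating function near the origin. It is then determined by the function
$$w(u)=\log \mathbb E\, e^{i\langle u,E\rangle}$$
near $u=0$, which we call the *level* of the state. Levels belong to the complex vector space $\mathcal L$ of germs at $0\in\mathbb R^d$ of analytic functions that vanish there. Adding independent emissions adds their levels. A point mass at $\mu$ has level $i\langle u,\mu\rangle$, so in that case the reader may identify the level with $\mu$.

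We label each state by its level, as Assumption 2 below allows. A chain is then a process $X=(X_t)$ with values in a finite set $W\subset\mathcal L$. We write $T$ for its row-stochastic transition matrix and $\pi$ for its stationary row vector.

Two chains are *translates* if they agree in law after a fixed element of $\mathcal L$ is added to every level of one of them. Translates have the same transition matrix. For point masses, they differ by a constant output offset.

## 3 Representing Sums of Hidden Chains

### 3.1 Forward Vectors, Backward Vectors, and Window Polynomials

Fix finitely many chains with at most $S$ states each, and put $m=2S-2$. Let $\Lambda\subset\mathcal L$ be the additive group generated by their levels. It is free of finite rank, so $\mathbb T=\mathrm{Hom}(\Lambda,\mathbb C^*)$ is an algebraic torus. We write $x^w$ for the value of $x\in\mathbb T$ at $w$, and $1$ for the identity of $\mathbb T$ or any of its powers.

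For one chain, define matrices on $V=\mathbb C^W$ by
$$D(x)=\mathrm{diag}(x^w)_{w\in W},\qquad M(x)=D(x)T .$$
For $x,y\in\mathbb T^m$, the *forward* and *backward* vectors are
$$f(x)=\pi M(x_1)\cdots M(x_m),\qquad b(y)=M(y_1)\cdots M(y_m)\mathbf 1,$$
where $\mathbf 1$ is the all-ones vector. Their product is the *window polynomial*
$$\Phi(x,y)=f(x)\,b(y)=\mathbb E\prod_{t=1}^m x_t^{X_t}\,y_t^{X_{m+t}} .$$
The window polynomial of an independent sum is the product of those of its summands. Translation multiplies $\Phi$ by a monomial, which has no zeros.

Data reveal only some values of $\Phi$. For small $u\in\mathbb R^d$, define $\chi_u\in\mathbb T$ by $\chi_u^w=e^{w(u)}$. Let $\Psi=\prod_k\Phi^k$ be the product over the chains of a model, and let $\nu$ be the characteristic function of its noise. Then
$$\mathbb E\exp\Big(i\sum_{t=1}^{2m}\langle u_t,Y_t\rangle\Big)=\Psi(\chi_{u_1},\dots,\chi_{u_{2m}})\prod_{t=1}^{2m}\nu(u_t). \tag{1}$$

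Let $C\subset\mathbb T$ be the Zariski closure of the points $\chi_u$ for $u$ in a small ball around $0$. It has the following properties.

- It is irreducible and does not change when the ball shrinks. This holds because analytic functions on a ball form an integral domain and are determined by their germs.
- It contains $1=\chi_0$.
- It lies in no proper closed subgroup of $\mathbb T$. Such a subgroup satisfies $x^w=1$ for some $w\neq0$, whereas $e^{w(u)}\equiv1$ forces $w=0$.

For point-mass emissions, linear independence of exponentials gives $C=\mathbb T$.

### 3.2 Assumptions

We call a stationary chain with finitely many states and levels in $\mathcal L$ a *source* if it satisfies the following conditions.

1. It has at least two states and is ergodic, meaning that some power of $T$ has only positive entries.
2. Its states have distinct levels.
3. Its transition matrix is invertible.

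We assume that every chain in the model is a source. These are the usual conditions for identifying a single HMM [1], and we impose them on each chain separately. The emission distributions of a chain may be linearly dependent. Different chains may share levels or be identical in law.

The definition allows arbitrary levels in $\mathcal L$, including ones that do not come from probability distributions. This matters when a source is split into factors, as Section 6 shows.

### 3.3 Constructing the Group of a Source

Since $T=M(1)$ is invertible, we can cancel it to obtain the diagonal matrices
$$M(x)M(1)^{-1}=D(x).$$
This step is standard in spectral learning [12, 16]. Shaw et al. [19] use it in a setting where observation distributions need only be distinct.

We define the *group of the source* to be the group $G$ generated by
$$T^tD(x)T^{-t},\qquad t\in\mathbb Z,\ x\in\mathbb T .$$
For two sources, we define the joint group in $GL(V)\times GL(V')$ in the same way, using the same $t$ and $x$ in both coordinates. The transition matrix, or the pair $(T,T')$, normalizes the group.

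**Lemma 1.** *The group $G$ of one source, or of two sources, is a connected reductive algebraic group that acts irreducibly on the space of each source. It has a unique closed orbit $\mathcal B$ in $\mathbb P(V)$, or in $\mathbb P(V)\times\mathbb P(V')$. The backward vectors define a map $C^m\to\mathcal B$ with dense image. Likewise, the forward vectors define a map with dense image from $C^m$ to the unique closed orbit $\mathcal F$ for the action on row vectors.*

We never need the joint group of more than two sources. This is why the window length will not depend on $K$. The lemmas are proved in Appendix A.

## 4 Separating the Sources

**A running example.** Consider two lamps, each an ergodic chain on $\{0,1\}$ with an invertible transition matrix. A total of $1$ does not reveal which lamp is on, so two of the four joint states coincide. If the lamps have the same transition matrix, their total is itself a source on $\{0,1,2\}$. No amount of data can distinguish these two lamps from one three-state device. We can therefore only hope to recover the finest description.

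**Definition 1 (Prime Source).** A source is *prime* if, as an $\mathcal L$-valued process, it is not equal in law to a sum of two or more independent sources.

Each summand has fewer levels than the sum. By induction, every source is a sum of independent primes.

### 4.1 Recovery up to Prime Sources

**Theorem 1.** *Consider two factorial HMMs whose chains are sources with at most $S$ states. Their numbers of chains and noise distributions may differ. Suppose that $(Y_1,\dots,Y_{4S-4})$ has the same law in both. Split every chain into primes in any way. Then the two lists of primes agree, with multiplicities, up to order and translation.*

In particular, prime factorization is unique. Among models with prime chains, the window determines the number of chains, every transition matrix, and the levels of each chain up to translation. For two-state chains, four consecutive outputs suffice for every $K$.

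The next theorem says exactly when a chain can be split.

**Theorem 2.** *A source fails to be prime if and only if one of the following holds.*

*(a) It is the sum of two independent sources, and all sums of a level of the first and a level of the second are distinct. In this case $T=T_1\otimes T_2$.*

*(b) It is the sum of $r\ge2$ independent copies of one source.*

*If the source has point-mass emissions, the summands can be chosen to have point-mass emissions too.*

Primality is often easy to check. Every two-state source is prime. So is every source in which no nonzero difference of levels occurs twice, since the level set of a sum always has a repeated difference.

### 4.2 Splitting a Source Using Its Group

Let $\mathfrak g=\bigoplus_{j\in J}\mathfrak g_j$ be the semisimple part of the Lie algebra of a source's group, written as a sum of simple ideals. By Lemma 1,
$$V=\bigotimes_{j\in J}V_j,$$
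where $V_j$ is a nontrivial irreducible $\mathfrak g_j$-module. Conjugation by $T$ is an automorphism $\tau$ of $\mathfrak g$, so it permutes the simple ideals.

We call the source *elementary* if $\tau$ is transitive on $J$ and the highest weight of every $V_j$ is a fundamental weight.

**Lemma 2.** *A source that is not elementary has form (a) or (b) of Theorem 2, with summands whose levels lie in the rational span of $W$. Hence every prime source is elementary.*

An algebraic factorization alone could produce factors with negative transition entries. The proof of Lemma 2 uses the distinctness of the levels to rule this out.

### 4.3 Recovering Sources from Zero Sets

We now study the zeros of window polynomials on $C^m\times C^m$.

**Lemma 3.** *The zero set of the window polynomial of a source is nonempty. Each of its irreducible components has codimension one and projects densely to both copies of $C^m$.*

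**Lemma 4.** *If the zero sets of two elementary sources share an irreducible component, then the sources are translates.*

*Proof of Theorem 1.* Choose $\Lambda$ to contain the levels of all primes in both lists. Let $\Psi,\Psi'$ be the two products of window polynomials.

We remove the noise as Gassiat and Rousseau do [7]. Divide Eq. (1) by its two specializations in which one half of the variables is zero. All terms are nonzero near the origin, and the noise cancels. Clearing denominators and taking Zariski closures gives
$$\Psi(x,y)\,\Psi'(x,1)\,\Psi'(1,y)=\Psi'(x,y)\,\Psi(x,1)\,\Psi(1,y)\quad\text{on }C^m\times C^m. \tag{2}$$
The rest of the proof uses only this identity.

Take a prime $X$ from either list. Suppose that the two lists contain $n$ and $n'$ translates of $X$. Let $Z$ be a component of the zero set of its window polynomial $\Phi$.

By Lemma 3, $Z$ meets the product of the smooth loci of the two copies of $C^m$. The order of vanishing $\operatorname{ord}_Z$ is therefore defined and additive under products. The four factors of Eq. (2) that depend on only $x$ or only $y$ equal $1$ at the identity. Since $Z$ projects densely to both copies, these factors have order zero. By Lemmas 2 and 4, so does the window polynomial of any prime that is not a translate of $X$. Taking orders in Eq. (2) gives
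$$n\operatorname{ord}_Z\Phi=n'\operatorname{ord}_Z\Phi .$$
Since $\operatorname{ord}_Z\Phi>0$, we have $n=n'$. ∎

*Proof of Theorem 2.* Sources of form (a) or (b) are not prime. Conversely, suppose that $X$ has neither form. It is elementary by Lemma 2. If it were not prime, it would have a prime summand $X'$ with fewer states. The window polynomial of $X'$ divides that of $X$, so by Lemma 3 their zero sets share a component. Lemma 4 would make them translates, which is impossible.

Thus every non-prime source is non-elementary, since the same contradiction applies to any elementary $X$. Lemma 2 then provides summands with levels in the rational span of $W$, which proves the claim about point masses. ∎

**Summary.** A source either splits in one of two explicit ways, or it has zeros that no other prime shares in codimension one. Neither the other chains nor the noise can cancel these zeros, and their order counts the copies of the source.

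## 5 Estimation from a Single Trajectory

We now take point-mass emissions and fix the number of chains and their sizes. A parameter $\theta$ lists the transition matrices and the levels in $\mathbb R^d$. To remove translations, we require the levels of each chain to sum to zero. Let $\Theta$ be any compact set of parameters whose chains are sources. They need not be prime.

For $u,v\in\mathbb R^{md}$, let $\Psi_\theta(u,v)$ be the characteristic function of $2m$ noiseless outputs. Let $\hat\varphi$ be the empirical characteristic function of the length-$2m$ sliding windows of $Y_1,\dots,Y_N$. Adapting the contrast of [7], define
$$\hat\Gamma_\theta(u,v)=\hat\varphi(u,v)\Psi_\theta(u,0)\Psi_\theta(0,v)-\Psi_\theta(u,v)\hat\varphi(u,0)\hat\varphi(0,v).$$
Let $\hat\theta$ be a measurable minimizer over $\Theta$ of the $L^2$ norm of $\hat\Gamma_\theta$ on the unit ball.

**Theorem 3.** *Suppose that the chains of the true parameter $\theta^*\in\Theta$ are prime and that no two are translates. For every noise distribution, there is a constant $c$ such that, for all $N\ge 4m$,*
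$$\mathbb E\operatorname{dist}(\hat\theta,\theta^*)^2\le c/N .$$
*Here $\operatorname{dist}$ is Euclidean distance minimized over relabelings of chains and states.*

The constant depends on $\Theta$, $\theta^*$ and the noise. The noise needs no moments, and different chains may have exactly the same levels.

## 6 On the Necessity of Full-Rank Transitions

Memoryless chains, which have rank-one transitions, can be absorbed into the noise. One might hope that excluding them is enough. It is not: without full rank, an entire hidden mechanism can be moved from one chain to another.

Our example uses the polynomial $1-z+z^2$, which is also behind the two classical factorizations of a fair die. Put
$$g_0=\frac{1+z+z^2}{3},\qquad g_1=\frac{z^{10}(1+z)}{2},\qquad h_0=1-z+z^2,\qquad h_1=z^{100}.$$
Although $h_0$ has a negative coefficient, all four products $g_ah_b$ are probability generating functions, because
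$$g_0h_0=\frac{1+z^2+z^4}{3},\qquad g_1h_0=\frac{z^{10}(1+z^3)}{2}.$$

Let $s,s',q$ be independent stationary chains on $\{0,1\}$ with positive, invertible transition matrices. Take the matrices of $s$ and $s'$ to be different. Let $E[s]$ emit according to $g_{s_t}$, and let $E[s,q]$ emit according to $g_{s_t}h_{q_t}$.

**Theorem 4.** *The processes $E[s]$, $E[s']$, $E[s,q]$ and $E[s',q]$ are Markov chains on finite sets of integers, with positive transition matrices of rank at least two. None is a sum of two independent nonconstant stationary process. The pairs $(E[s,q],E[s'])$ and $(E[s',q],E[s])$ differ even up to order and translation, but their sums have the same law.*

We can also view $E[s,q]$ as a four-state source with random emissions. It then has form (a), and one factor has the level $\log h_0(e^{iu})$, which comes from no distribution. This is why Definition 1 must allow general levels.

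The window in Theorem 1 also cannot be shortened to two. In the running example, give the lamps positive transition matrices that are distinct but close. The joint probability matrix of two consecutive totals is positive and, by continuity, invertible. It therefore defines a three-state source with the same law on windows of length two. By Theorem 2, this source is either prime or a sum of two identical sources. In neither case are its primes the two lamps.

## 7 Related Work

For a single HMM, Alexandrovich et al. [1] prove identifiability from full-rank transitions and distinct emissions. Spectral methods give efficient algorithms under stronger rank conditions [12, 16], and Shaw et al. [19] recover controlled models up to a partition of the states by their observation distributions. Results for generic HMMs [13] do not apply to factorial transition matrices, as Sharan et al. point out [18]. Zubia and Jansen study the computational complexity of HMM identification [22].

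For factorial models, Subakan et al. [20] show that the standard emission parameterization is not identifiable, and they learn a restricted version with a shared component. Zhong et al. [21] add constraints on signal aggregates. Behr and Munk [2] identify scalar mixtures over a known finite alphabet under a condition that separates the possible sums. Gassiat and Rousseau [7] and Gassiat et al. [6] use temporal dependence to remove unknown additive noise, but do not split the signal into independent parts. To our knowledge, Theorem 1 is the first general identifiability theorem for factorial HMMs that allows arbitrary coincidences between joint states.

Zariski closures of matrix groups have been used to study random matrix products [9] and quantum automata [3]. The matrix coefficients in Lemma 4 are products of the generalized minors of Fomin and Zelevinsky [5]. Rajan [17] proves a different unique factorization theorem, for tensor products of representations. The only classification we use is that of weight-multiplicity-free representations [11].

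## 8 Conclusion and Future Work

Under the standard conditions on each chain, an additive factorial HMM is identifiable up to translations and regrouping of prime factors. A window of $4S-4$ outputs suffices, regardless of the number of chains, the output dimension, or the noise distribution.

We do not bound the running time of our estimator or the dependence of its error on $K$. Theorem 3 also excludes repeated chains, although Theorem 1 identifies them. Finally, we do not know whether the window must grow with $S$.

## A Appendix: Omitted Proofs

### A.1 Algebraic Background

We work over $\mathbb C$. A *highest weight vector* is a nonzero vector whose line is fixed by some Borel subgroup. The first four facts below are standard [14].

**(F1)** A matrix group generated by closed connected subgroups is closed and connected. If such a group acts faithfully on a direct sum of irreducible modules, it is reductive. Its center acts by scalars on each summand, and its semisimple part acts irreducibly on each.

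**(F2)** A Borel subgroup has a fixed point in every nonempty invariant projective variety. In an irreducible module of a connected reductive group, it fixes exactly one line.

**(F3)** For opposite Borel subgroups $B,B^-$, a connected reductive group is the disjoint union of the cells $B^-\sigma B$, indexed by its Weyl group. The codimension of a cell is the length of $\sigma$.

**(F4)** If a morphism $A\to A'$ of irreducible varieties has dense image, then its image contains a dense open set over which all fibers have dimension $\dim A-\dim A'$.

The last fact is read off from Howe's classification [11, Section 4.6].

**(F5)** Suppose that a nontrivial finite-dimensional irreducible module of a simple Lie algebra has only one-dimensional weight spaces. Then either its highest weight is fundamental, or the algebra is $\mathfrak{sl}(U)$ and the module is $\mathrm{Sym}^r(U)$, for some $U$ and some $r\ge2$.

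### A.2 Proof of Lemma 1

We treat two sources. The proof for one is the same. Write $\delta_w$ for the standard basis vectors.

**The action is irreducible.** Let $U\subset V$ be a nonzero $G$-invariant subspace. Each $T^tU$ is also invariant, because $(T,T')$ normalizes $G$. The levels are distinct, so every subspace invariant under $D(\mathbb T)$ is spanned by standard basis vectors. In particular, $U$ contains some $\delta_w$. For large $t$, the vector $T^t\delta_w$ has no zero entry. Hence $T^tU=V$, and so $U=V$. The same argument applies to $V'$, and (F1) shows that $G$ is connected and reductive.

**The closed orbit contains the all-ones vectors.** By (F2), every closed orbit in $\mathbb P(V)\times\mathbb P(V')$ contains the unique point fixed by a given Borel subgroup. There is therefore exactly one closed orbit $\mathcal B$, and $(T,T')$ preserves it.

The variety $\mathcal B$ is irreducible, and its projections span $V$ and $V'$. It thus contains a point $([v],[v'])$ with $\pi v\ne0$ and $\pi'v'\ne0$. By ergodicity, $T^tv\to(\pi v)\mathbf 1$, and likewise for $v'$. Since $\mathcal B$ is closed, it contains $([\mathbf 1],[\mathbf 1])$. In particular, $\mathbf 1$ is a highest weight vector.

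**A window of length $m$ suffices.** Let $\mathcal B_n$ be the Zariski closure of the projectivized pairs of backward vectors formed from $n$ elements of $C$. It is irreducible and lies in $\mathcal B$. Setting the last argument to $1$ shows that $\mathcal B_n\subset\mathcal B_{n+1}$. Moreover,
$$\mathcal B_{n+1}=\overline{\bigcup_{x\in C}(M(x),M'(x))\,\mathcal B_n}.$$
Once two consecutive sets agree, all later ones do. Until then the dimension increases strictly. The ambient dimension is at most $2S-2=m$, so $\mathcal B_m=\mathcal B_{m+1}$.

For $x\in C$, the invertible map $(M(x),M'(x))$ sends $\mathcal B_m$ into itself, and hence onto itself by dimension. The stabilizer of $\mathcal B_m$ is thus a closed group containing $(T,T')$ and $(D(x),D'(x))$ for all $x\in C$. Since $C$ lies in no proper closed subgroup of $\mathbb T$, the stabilizer contains $G$. Therefore $\mathcal B_m=\mathcal B$.

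For forward vectors, use the right action on row vectors, with $pT^t\to(p\mathbf 1)\pi$ and $\pi M(1)=\pi$. ∎

### A.3 Proof of Lemma 2

Let $L$ be the complex span of $W$, and let $\bar w$ be the unweighted average of the levels. For $\eta\in L^*$, put
$$H(\eta)=\mathrm{diag}(\eta(w))_{w\in W}.$$
Since $\exp(sH(\eta))\in D(\mathbb T)$ for all $s$, the matrix $H(\eta)$ lies in the Lie algebra of $G$. Its traceless part $H(\eta)-\eta(\bar w)I$ lies in $\mathfrak g$. These traceless parts commute and are diagonalizable, so they belong to a Cartan subalgebra $\bigoplus_j\mathfrak h_j$.

Choose an $\mathfrak h_j$-weight basis of each $V_j$. Every vector in the product basis is a joint eigenvector of the $H(\eta)$. As the levels are distinct, it is a multiple of some $\delta_w$. This gives a bijection from product indices to levels of the form
$$(i_j)_{j\in J}\longmapsto\bar w+\sum_j\omega_j(i_j),\qquad\omega_j(i_j)\in L. \tag{3}$$
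In particular, every $V_j$ has one-dimensional weight spaces.

**Case 1: $\tau$ is not transitive.** Split $J$ into two nonempty invariant sets, and write $V=V^{(1)}\otimes V^{(2)}$ accordingly. The two corresponding ideals generate the associative algebras $\mathrm{End}(V^{(1)})\otimes I$ and $I\otimes\mathrm{End}(V^{(2)})$. The matrix $T$ normalizes both. Every automorphism of a full matrix algebra is inner, so $T=T_1\otimes T_2$.

The highest weight vector $\mathbf 1$ is a pure tensor $v_1\otimes v_2$, and none of its coordinates in the product basis is zero. Rescale the two bases so that $v_1$ and $v_2$ are all-ones vectors. The product basis is now exactly the standard basis.

Because $T\mathbf 1=\mathbf 1$, we may scale the factors so that $T_1v_1=v_1$ and $T_2v_2=v_2$. Then
$$T_1(a,a')=\sum_{b'}T\big((a,b),(a',b')\big)\ge0,$$
and similarly for $T_2$. Both matrices are stochastic, and they are invertible and ergodic because their tensor product is.

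By Eq. (3), $W=W_1+W_2$ with all sums distinct. Moving an offset between the two sets, we can arrange that $W_1\subset W$ and $W_2\subset W-W$. This is form (a).

**Case 2: $\tau$ is transitive, but some $V_j$ is not fundamental.** Conjugation by $T$ shows that all pairs $(\mathfrak g_j,V_j)$ are isomorphic. By (F5),
$$\mathfrak g_j=\mathfrak{sl}(U_j),\qquad V_j=\mathrm{Sym}^r(U_j)$$
for a common $r\ge2$. Put $U=\bigotimes_jU_j$. Its highest weight vectors are the nonzero pure tensors. Their $r$-th tensor powers span $V\subset U^{\otimes r}$ and are the highest weight vectors of $V$.

*Constructing a transition matrix.* Twisting $V$ by $\tau$ gives an isomorphic module, with $T$ as the isomorphism. The highest weight of $V$ is $r$ times that of $U$, and the same relation holds for their twists. Hence $U$ is also isomorphic to its twist. There is therefore $R\in GL(U)$ with
$$R\gamma R^{-1}=\tau(\gamma)\qquad\text{for all }\gamma\in\mathfrak g,$$
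where $\mathfrak g$ acts on $U$. Since $\tau$ permutes Borel subalgebras, $R$ preserves the set of pure tensors in $U$, and likewise in $U^*$. So $R^{\otimes r}$ preserves $V$. By Schur's lemma, we may scale $R$ so that $T=R^{\otimes r}|_V$.

*Constructing levels.* Choose weight bases of the $U_j$, indexed by sets $A_j$, and put $A=\prod_jA_j$. Give $a\in A$ the level $\omega(a)\in L$ obtained by adding $\bar w/r$ to its joint eigenvalue under the traceless parts of the $H(\eta)$. On $V\subset\mathbb C^{A^r}$, the operator $H(\eta)$ then multiplies coordinate $(a^1,\dots,a^r)$ by $\eta(\sum_i\omega(a^i))$.

A weight basis of $\mathrm{Sym}^r(U_j)$ is indexed by multisets of size $r$ in $A_j$. The bijection (3) therefore says that
$$\sum_i\omega(a^i)\ \text{ determines the multiset }\{a^1_j,\dots,a^r_j\}\text{ for every }j. \tag{4}$$
In particular, $\omega$ is injective, and $(a,\dots,a)$ is the only tuple with sum $r\omega(a)$.

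Write $\mathbf 1=v^{\otimes r}$ with $v$ a pure tensor. The part of $v^{\otimes r}$ supported on tuples with sum $w$ is $\delta_w$. Taking $w=r\omega(a)$ shows that $v_a\ne0$. Rescale the bases of the $U_j$ so that $v$ is the all-ones vector. Then $\delta_w$ is the indicator of the tuples with sum $w$.

Since $T\mathbf 1=\mathbf 1$, we have $Rv=\zeta v$ with $\zeta^r=1$. Replace $R$ by $\zeta^{-1}R$, so that its rows sum to one. The identity $T=R^{\otimes r}|_V$ now reads
$$T\Big(\sum_i\omega(a^i),\,w'\Big)=\sum_{\substack{b^1,\dots,b^r\in A\\ \sum_i\omega(b^i)=w'}}\ \prod_iR(a^i,b^i). \tag{5}$$

*Proving nonnegativity.* Fix $a\in A$. The row $R(a,\cdot)$ is a pure tensor $\bigotimes_j\rho_j$, and we may scale its factors so that each sums to one. Fix $j$ and $c\in A_j$. By (4), the number of indices $i$ with $b^i_j=c$ is a function $n_c(w')$ of the level sum. Apply Eq. (5) with all $a^i=a$ to obtain
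$$r\rho_j(c)=\sum_{w'}T(r\omega(a),w')\,n_c(w')\ge0 .$$
Hence $R$ is stochastic.

Eq. (5) also holds for $T^t$ and $R^t$, which gives
$$T^t(r\omega(a),r\omega(b))=R^t(a,b)^r .$$
So $R$ is ergodic, and it defines a source with levels $\omega(A)\subset W/r$. By Eq. (5), the sum of $r$ independent stationary copies of this source is a stationary Markov chain with transition matrix $T$. This is form (b). ∎

### A.4 Proof of Lemma 3

Apply Lemma 1 to one source, and let
$$\mathcal I=\{([p],[v])\in\mathcal F\times\mathcal B:\ pv=0\}.$$
The projective variety $\mathcal B$ is irreducible and spans a space of dimension at least two. It therefore has positive dimension and meets every hyperplane. Hence $\mathcal I$ is nonempty.

The action $(p,v)\mapsto(pg^{-1},gv)$ preserves $\mathcal I$. Since $G$ is connected, it preserves each irreducible component. Each component thus projects onto both $\mathcal F$ and $\mathcal B$, and so it meets every product of dense open subsets of the two. By (F4), the images of the forward and backward maps contain such subsets. Therefore $\Phi$ has a zero.

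Since $\Phi(1,1)=1$, Krull's principal ideal theorem shows that every component $Z$ of the zero set has codimension one.

Suppose that the first projection of $Z$ has closure $Z_0\ne C^m$. By dimension, $Z=Z_0\times C^m$. For $x\in Z_0$ we would have $f(x)b(y)=0$ for all $y\in C^m$. The backward vectors span $V$ by Lemma 1, so $f(x)=0$. But $f(x)$ is $\pi$ times an invertible matrix, a contradiction. The second projection is handled in the same way. ∎

### A.5 Proof of Lemma 4

Let $G$, $\mathcal F$ and $\mathcal B$ belong to the pair of sources, and let $Z$ be the shared component.

**The common zeros have codimension at most one in the orbits.** Choose dense open subsets of $\mathcal F$ and $\mathcal B$ as in (F4). By Lemma 3 and irreducibility, a nonempty open subset of $Z$ maps into their product. Since $Z$ has codimension one, counting fiber dimensions shows that the closure of its image has codimension at most one. Thus the set
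$$\{pv=0,\ \ p'v'=0\}\subset\mathcal F\times\mathcal B \tag{6}$$
has codimension at most one.

**The two highest weights share a fundamental weight.** Fix opposite Borel subgroups $B,B^-$. Let $v_+\in V$ be a highest weight vector for $B$, with weight $\lambda$. Let $p_+$ be the row vector that takes the value $1$ on $v_+$ and vanishes on all other weight spaces. Define
$$\Delta(g)=p_+\,g\,v_+,$$
and define $\lambda'$ and $\Delta'$ in the same way for $V'$.

The map
$$(g,h)\mapsto\big((p_+,p'_+)g,\ h(v_+,v'_+)\big)$$
from $G\times G$ onto $\mathcal F\times\mathcal B$ has fibers of constant dimension. So does the multiplication map $G\times G\to G$. The preimage of (6) under the first map is the preimage of $\{\Delta=\Delta'=0\}$ under the second. The latter set therefore has codimension at most one in $G$.

The group $B$ scales $v_+$, and $B^-$ scales $p_+$. On a cell $B^-\sigma B$, the function $\Delta$ is therefore nowhere zero if $\sigma\lambda=\lambda$, and identically zero otherwise. By (F3), some simple reflection moves both $\lambda$ and $\lambda'$.

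Write the semisimple Lie algebra of $G$ as $\mathfrak g=\bigoplus_j\mathfrak g_j$, and let $\mathfrak g_{j_0}$ be the simple ideal to which this reflection belongs. The ideals acting nontrivially on $V$ project isomorphically onto the simple ideals of the first source, compatibly with conjugation by $T$. The same holds for $V'$. Both sources are elementary, so $V_{j_0}$ and $V'_{j_0}$ are fundamental. A simple reflection moves exactly one fundamental weight. Hence $V_{j_0}\cong V'_{j_0}$.

**The modules are isomorphic.** For each source, the ideals acting nontrivially form a single orbit under conjugation by $(T,T')$. Both orbits contain $j_0$, so they coincide. Conjugation carries the isomorphism at $j_0$ to every other ideal in this orbit. There is thus an isomorphism of $\mathfrak g$-modules $P:V\to V'$.

**The isomorphism is a translation.** If $(g,g')$ normalizes $\mathfrak g$, then $g'^{-1}Pg$ is another isomorphism of $\mathfrak g$-modules. By Schur's lemma it is a multiple of $P$. In particular,
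$$PD(x)=c(x)\,D'(x)P,\qquad PT=c_0\,T'P .$$
The function $c$ is an algebraic character of $\mathbb T$, so $c(x)=x^{w_0}$ for some $w_0\in\Lambda$. It follows that $P\delta_w$ is a multiple of $\delta_{w-w_0}$, and that $W'=W-w_0$.

Identify the two state spaces by this translation, so that $P$ is diagonal. The matrices $T$ and $c_0T'$ are similar. An ergodic stochastic matrix has $1$ as its only eigenvalue of maximal modulus, so $c_0=1$. Then $P\mathbf 1$ is fixed by $T'$ and is therefore a constant vector. Thus $P$ is scalar and $T=T'$. ∎

### A.6 Proof of Theorem 3

Let $\varphi$ be the true characteristic function of a window. Define $\Gamma_\theta$ as we defined $\hat\Gamma_\theta$, with $\varphi$ in place of $\hat\varphi$. By Eq. (1), $\Gamma_{\theta^*}=0$.

**Sampling error.** The joint hidden chain is finite and ergodic, so covariances between bounded functions of distant windows decay geometrically. Hence $\mathbb E|\hat\varphi-\varphi|^2=O(1/N)$, uniformly in the argument. All characteristic functions have modulus at most one, so
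$$\varepsilon=\sup_{\theta\in\Theta}\|\hat\Gamma_\theta-\Gamma_\theta\|$$
satisfies $\mathbb E\varepsilon^2=O(1/N)$. The definition of $\hat\theta$ gives $\|\Gamma_{\hat\theta}\|\le2\varepsilon$.

It remains to prove that $\|\Gamma_\theta\|\ge c'\operatorname{dist}(\theta,\theta^*)$ on $\Theta$ for some $c'>0$. The map $\theta\mapsto\Gamma_\theta$ is smooth near $\Theta$ in the affine parameter space, and $\Theta$ is compact. It therefore suffices to show that this map vanishes on $\Theta$ only at relabelings of $\theta^*$, and that its derivative at $\theta^*$ is injective.

**The zeros of the contrast.** If $\Gamma_\theta=0$, cancel the noise near the origin to obtain Eq. (2) for $\theta$ and $\theta^*$. The proof of Theorem 1 shows that they have the same $K$ primes. Since $\theta$ has $K$ chains, each must be prime. The centering of the levels then makes $\theta$ a relabeling of $\theta^*$.

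**The derivative is injective.** Use a dot for the derivative at $\theta^*$ in a fixed direction, and suppose that $\dot\Gamma=0$. Near the origin,
$$\frac{\dot\Psi(u,v)}{\Psi(u,v)}=\frac{\dot\Psi(u,0)}{\Psi(u,0)}+\frac{\dot\Psi(0,v)}{\Psi(0,v)}. \tag{7}$$
Let $\Lambda$ be generated by the true levels. Distinct exponentials are linearly independent over the polynomials. All numerators and denominators in Eq. (7) can therefore be regarded as elements of the unique factorization domain $\mathbb C[u,v][\Lambda^{2m}]$. Clearing denominators shows that $\Phi^k$ divides
$$\dot\Phi^k\cdot\prod_{l\ne k}\Phi^l\cdot\Psi(u,0)\,\Psi(0,v).$$
Here $C=\mathbb T$. By Lemmas 2–4, $\Phi^k$ is coprime to every factor after the first. Thus $\dot\Phi^k=Q\,\Phi^k$ for some $Q$ in the ring.

We claim that $Q\in\mathbb C[u,v]$, which is clear if $Q=0$. Otherwise, fix a time $t$ and a homomorphism $\ell:\Lambda\to\mathbb Z$. The largest value of $\ell$ on the exponents at time $t$ is additive under multiplication. For $\Phi^k$ it is the maximum of $\ell$ over the levels of chain $k$, and for $\dot\Phi^k$ it is no larger. So every exponent of $Q$ at time $t$ satisfies $\ell\le0$. As this holds for every $\ell$ and $t$, all exponents are zero.

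Drop the index $k$, and write $u_1,\dots,u_{2m}$ for the blocks of $(u,v)$. Let $p(s)$ be the probability of a state path $s$, and let $\mu_a\in\mathbb R^d$ be the level of state $a$. Comparing coefficients of exponentials gives
$$\dot p(s)+i\,p(s)\sum_t\langle u_t,\dot\mu_{s_t}\rangle=Q(u,v)\,p(s)$$
for every path.

Evaluate at the origin and sum over paths. This gives $Q(0,0)=0$, then $\dot p=0$, and hence $\dot T=0$. The coefficient of $u_1$ now shows that $\dot\mu_a$ is the same for all states. By centering, it is zero. This holds for every chain, so the direction is zero. ∎

### A.7 Proof of Theorem 4

Within each process, the emission supports are disjoint, so the output reveals the hidden state. The outputs are therefore Markov chains. Their transition matrices are positive, with rank two or four, and their state spaces are respectively
$$W_5=\{0,1,2,10,11\},\qquad W_{10}=\{0,2,4,10,13,100,101,102,110,111\}.$$

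Given $s,s',q$, both sums have independent coordinates with generating functions $g_{s_t}g_{s'_t}h_{q_t}$. They thus have the same law. The two five-state chains have the same levels but different transition matrices, so the pairs differ.

For indecomposability, we show that even the one-time marginals do not split. Suppose that a marginal is the law of a sum of two independent nonconstant variables, with supports $A$ and $A'$. Translate them so that both have minimum zero. Both supports are then contained in $A+A'$.

For $W_5$, the two maxima must be $1$ and $10$, so we may take $A=\{0,1\}$. The values $10$ and $11$ are equally likely and $9\notin A'$, so the first summand is uniform. The generating function would then vanish at $-1$. But it is a positive combination of $g_0$ and $g_1$, and $g_0(-1)=1/3$ while $g_1(-1)=0$.

For $W_{10}$, the maxima must be $10$ and $101$. Say that $\max A=10$. The inclusions $A\subset W_{10}$ and $A+101\subset W_{10}$ force $A=\{0,10\}$. Then $2\in A'$, so $12\in W_{10}$, a contradiction. ∎
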